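# Changing the noise cannot beat √d iterations for free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models can sample from essentially any $d$-dimensional distribution with $\widetilde O(\sqrt d)$ denoiser evaluations, and this is optimal for Gaussian noise. The noise, however, is a design choice. We study what can be gained by changing it, allowing any corruption process, any bounded regression target, and any sampler. We first give a corruption process under which a *single* network evaluation samples from every distribution. Our main result is that such gains are always expensive. If the network can be emulated with $M$ trained bits and $M$ calls to a Gaussian diffusion model of the same data, then sampling takes $\widetilde\Omega(\sqrt{d/\log M})$ sequential rounds in the worst case. This holds with polynomially many evaluations per round and at constant per-coordinate accuracy. Gaussian noise is therefore optimal, up to logarithms, among all schemes with polynomial overhead. A one-step scheme needs overhead $2^{\widetilde\Omega(d)}$, whereas distillation reaches one step with polynomial overhead.

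## 1 Introduction

A diffusion model is trained by corrupting a data point and regressing on the clean one. Training requires no simulation of the model, but sampling requires many sequential network evaluations. For Gaussian corruption, the number of evaluations is now well understood. Benton et al. (2024) showed that $\widetilde O(d)$ suffice. Zhang et al. (2025) reduced this to $\widetilde O(\sqrt d)$ for Lipschitz score estimates by evaluating the score at a random time, and asked whether smoothness could be removed. Chen et al. (2026) and Wang and Zhang (2026) then obtained $\widetilde O(\sqrt d)$ without smoothness, matching a lower bound of Xun and Price (2026).

All of these results fix the forward process. Zhang et al. (2025) point out that theory concentrates on the Ornstein–Uhlenbeck process while practice does not, and they test their method on several reparametrizations. The available choices are much broader than that. One can mask or resample coordinates (Austin et al., 2021), use heavy-tailed noise (Xu et al., 2022), or run a general Markov process (Holderrieth et al., 2025). One can also train the network to predict more than the posterior mean. The Gaussian lower bound does not cover these choices, which leaves the following question.

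> ***Can a different corruption process bring the number of iterations below $\sqrt d$?***

The question matters for few-step generation. Progressive distillation, consistency models and flow maps (Salimans and Ho, 2022; Song et al., 2023; Boffi et al., 2025) all build their regression targets from a model. It would be simpler to reach few steps with one fixed regression problem on corrupted data.

### 1.1 Contributions

A *denoising scheme* consists of a rule for turning a data point into an input and a regression target, together with a sampler that queries the trained network. Its *overhead* is at most $M$ if an accurate network can be built from $M$ bits of weights and $M$ calls to a Gaussian diffusion model of the same data.

**Theorem 1 (Informal, see Theorems 2 and 4).** *There is a denoising scheme that samples from any distribution with one evaluation of a polynomially accurate network. However, every scheme that samples from all distributions in $N$ rounds with overhead $M$ satisfies*
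$$N^2\log(2M)=\widetilde\Omega(d).$$

Both ends of this trade-off are attained up to logarithmic factors. Gaussian diffusion has $N=\widetilde O(\sqrt d)$ and $M=1$, and our one-step scheme has $N=1$ and $M=2^{O(d)}$. Reaching $d^{1/2-c}$ rounds costs overhead $2^{\widetilde\Omega(d^{2c})}$, whatever the noise. The $\sqrt d$ barrier also survives when the corruption and the sampler are tuned to the data with polynomially many bits (Theorem 3).

**On the overhead assumption.** The first half of Theorem 1 shows that a lower bound for all schemes must restrict the network in some way. We measure it against a Gaussian teacher, which is the resource that distillation uses. The result is a worst-case oracle lower bound. It does not rule out gains on a particular dataset, and our one-step scheme is not a practical proposal.

### 1.2 Comparison to prior work

**Lower bounds for a fixed process.** Xun and Price (2026), Chen et al. (2026) and Wang and Zhang (2026) use random codes whose scores are rarely informative, so that the sampler must search for a useful query. Chen and Wang (2026) compare Gaussian, uniform and masked diffusion on such codes. Anari et al. (2024) prove an $\widetilde\Omega(d^{1/3})$ bound on the rounds needed with coordinate-conditioning oracles. Each bound concerns a specified oracle. Ours holds for all corruption processes, and it counts rounds rather than queries.

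**Hardness of denoising.** Gupta et al. (2024) and Montanari and Vu (2025) exhibit computational obstacles to posterior sampling and denoising under particular observation models. We show that hardness follows from speed alone, for every observation model.

**Techniques.** The one-step scheme implements precision sampling (Andoni et al., 2011; Jowhari et al., 2011) as a regression problem. The lower bound draws on sequential decoding of tree codes (Fano, 1963; Jacobs and Berlekamp, 1967), search in branching random walks (Aldous, 1992; Pemantle, 2009), and the spinal change of measure (Lyons et al., 1995). We handle trained weights with the multi-instance method from cryptography (see Akshima et al., 2020). The new ingredients are a reduction from any scheme of small overhead to a beam search, and an encoding under which Gaussian noise reveals about $\sqrt d$ levels of a tree in order.

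## 2 Preliminaries

**Notation.** We write $\log$ for the base-2 logarithm, $\mathbb B$ for a Euclidean unit ball of any finite dimension, and $Z$ for a standard Gaussian in $\mathbb R^d$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A tilde also hides logarithms of the dimension, the accuracies and the number of evaluations. The data distribution $\pi$ is supported on $\{\pm1\}^d$. This only strengthens the lower bounds, and we discuss $\mathbb R^d$ after Theorem 4.

**Denoising schemes.** A *corruption* $\mathsf C$ is a Markov kernel that maps a data point $X$ to an input $Y$ in a standard Borel space and a target $\Phi\in\mathbb B$. If the network is told a noise level, that level is part of $Y$. A *network* is a $\mathbb B$-valued function $g$. Its loss and excess loss under $X\sim\pi$ are
$$\mathcal L_\pi(g)=\mathbb E\|\Phi-g(Y)\|^2,\qquad \mathcal E_\pi(g)=\mathcal L_\pi(g)-\min\mathcal L_\pi=\mathbb E\big\|g(Y)-\mathbb E[\Phi\mid Y]\big\|^2.$$
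A *sampler* $\mathsf A$ is a randomized algorithm that evaluates $g$ at most $Q$ times, in at most $N\ge1$ adaptive rounds. A *denoising scheme* is a pair $(\mathsf C,\mathsf A)$ that does not depend on $\pi$.

**Teachers.** Fix $\varepsilon_{\rm score}\in(0,1]$. A *teacher* for $\pi$ is a family $(\hat D_\sigma)_{\sigma>0}$ such that
$$\mathbb E\big\|\hat D_\sigma(X+\sigma Z)-\mathbb E[X\mid X+\sigma Z]\big\|^2\le\varepsilon_{\rm score}^2\,(1\wedge\sigma^4)\quad\text{for all }\sigma>0.$$
By Tweedie's formula, a teacher provides scores with $L^2$ error at most $\varepsilon_{\rm score}$ at every noise level.

**Algorithm.** The one-step scheme has a small parameter $\theta>0$. Set
$$\lambda=\theta^{-3},\qquad R=\lceil2\lambda\ln(1/\theta)\rceil,\qquad \ell=d+\lceil4\log(1/\theta)\rceil,\qquad H=\textstyle\sum_{i\le2^\ell}1/i.$$
A *hash* $h$ is a polynomial of degree at most two over $\mathbb F_{2^{\ell+1}}$. Embed $\{\pm1\}^d$ in this field, and read $h(x)$ as a pair
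$$(s_x,u_x)\in\{\pm1\}\times\{i2^{-\ell}:1\le i\le2^\ell\}.$$
For uniform $h$, these pairs are uniform and three-wise independent.

Let $\mathrm{Enc}:\{\pm1\}^d\to\{\pm1\}^{d'}$, with $d'=O(d)$, be a code whose efficient decoder $\mathrm{Dec}$ corrects a constant fraction of errors (Spielman, 1996). Put $e(x)=(1,\mathrm{Enc}(x)/\sqrt{d'})$, with coordinates indexed from $0$.

> **Algorithm 1: One-step denoising scheme**
>
> **1. Corruption of $x$.** Draw independent uniform hashes $Y=(h_1,\dots,h_R)$. The target $\Phi$ has a scalar slot $0$ and vector slots $1,\dots,R$, of which exactly one is nonzero.
> - With probability $1/2$, set $\Phi_0=1$.
> - Otherwise, choose $r\in[R]$ uniformly. Redraw the constant term of $h_r$ so that $s_x$ is uniform and $u_x$ has probability proportional to $1/u_x$. Set $\Phi_r=s_xe(x)/\sqrt2$.
>
> **2. Sampling.** Draw uniform hashes $y$, evaluate $g(y)$ once, and set $\hat v^{(r)}=\sqrt2RH\,g_r(y)/g_0(y)$. For the first $r$ with $|\hat v^{(r)}_0|\ge\lambda$, output $\mathrm{Dec}\big(\mathrm{sign}(\hat v_0^{(r)}\hat v^{(r)}_{1:d'})\big)$. If this is undefined, output any point.

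The quantity $\log(1/u_x)$ acts as a noise level. It is random, roughly uniform, and not shown to the network.

## 3 Results

The lower bound uses two conditions on a scheme, with parameters $\eta\in(0,1]$ and an integer $M\ge1$. The first says that a small training loss guarantees a very weak form of sampling.

**Assumption 1 (Low loss suffices).** For every $\pi$ and every network $g$ with $\mathcal E_\pi(g)\le\eta^2$, the output of $\mathsf A$ lies within distance $\sqrt d/6$ of $\operatorname{supp}\pi$ with probability at least $1/2$.

**Assumption 2 (Overhead $M$).** There is an algorithm $\mathsf G(\alpha,y)$, making at most $M$ teacher calls, with the following property. For every $\pi$ and every teacher for $\pi$, some $\alpha\in\{0,1\}^M$ satisfies $\mathcal E_\pi(\mathsf G(\alpha,\cdot))\le\eta^2/2$.

The algorithm $\mathsf G$ may be randomized, in which case its loss is averaged over its coins. Neither its running time nor the cost of finding $\alpha$ is restricted. Appendix B gives examples.

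Throughout, $\Lambda=\lceil C\log(2dQ/(\eta\,\varepsilon_{\rm score}))\rceil$, where $C$ is a large absolute constant.

**Theorem 2 (Main result).** *Every denoising scheme satisfying Assumptions 1 and 2 has*
$$N\gtrsim\frac1{\Lambda^2}\sqrt{\frac d{\Lambda+\log M}}.$$

The next result lets the scheme itself be fitted to the data. This covers learned schedules, solvers and encoders described by $M$ bits. Since such a sampler could memorize a few support points, we now ask it to be correct in distribution.

**Theorem 3 (Tuned schemes).** *Let $(\mathsf C_\alpha,\mathsf A_\alpha)_{\alpha\in\{0,1\}^M}$ be schemes with $N$ rounds and $Q$ evaluations, and let $\mathsf G$ make at most $M$ teacher calls. Suppose that for every $\pi$ and every teacher there is an $\alpha$ such that, under $\mathsf C_\alpha$:*

1. *$\mathcal E_\pi(\mathsf G(\alpha,\cdot))\le\eta^2/2$;*
2. *for every $g$ with $\mathcal E_\pi(g)\le\eta^2$, the output law of $\mathsf A_\alpha$ is within $1/2$ of $\pi$ in total variation.*

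*Then $N\gtrsim\sqrt d\,/\big(\Lambda\,(\Lambda+\log M)^{3/2}\big)$.*

Without Assumption 2 there is no barrier.

**Theorem 4 (One evaluation).** *Let $\varepsilon\in(0,1/2]$, and let $\theta$ be a small absolute multiple of $\varepsilon$. There is $\eta=\widetilde\Omega(\varepsilon^4/d)$ such that, for every $\pi$ and every $g$ with $\mathcal E_\pi(g)\le\eta^2$, the output law of Algorithm 1 is within $\varepsilon$ of $\pi$ in total variation. The network has input and output dimension $\widetilde O(d/\varepsilon^3)$.*

For data in $\mathbb R^d$ with bounded second moment, round to a fine grid and clip to a large box. This gives $\widetilde O(d)$ bits, to which Theorem 4 applies. The output is then close in total variation to a measure that is close to $\pi$ in $W_2$.

**Remark.** Unrolling the sampler of Chen et al. (2026) gives a one-step generator that makes $\widetilde O(\sqrt d)$ teacher calls. This generator also solves a regression problem, namely regression on (seed, output) pairs produced by the teacher. When the pairs instead come from corrupting data, Theorem 2 forces overhead $2^{\widetilde\Omega(d)}$. This is an exponential oracle separation between distillation and denoising.

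## 4 Technical overview

Hiding an informative noise level, as the Gaussian lower bounds do, cannot work for general schemes. The network of Algorithm 1 examines all noise levels at once. We need an instance that is sequential for every corruption.

Our data are encodings of random paths in a hidden tree of depth $K\approx\sqrt{d/\log M}$. The tree is accessed by *opening* a node, which reveals its children.

**A canonical network.** Given an input $y$, run a beam search that opens only the nodes of non-negligible posterior probability, and output the resulting posterior mean. A competitor that opens few nodes cannot do noticeably better, because each discarded subtree is unlikely to contain the true path. So if the scheme has any accurate network of small overhead, the beam search is accurate too. By Assumption 1, the sampler must then succeed with it.

**The search is short-sighted.** The number of children of each node takes one of two values whose ratio is much larger than $M$. The sampler chooses its query before it sees these values at the next few levels. To stay in the beam, a node's weight must remain in an interval that is too narrow to fit both values. The expected surviving weight therefore halves at each new level. Each round reveals only $O(\Lambda)$ further levels, whatever the corruption.

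**Keeping Gaussian denoising cheap.** The teacher must also be computable by opening few nodes. This holds if the log-weight of the true path is concave in the depth. Giving each level its own coordinates does not achieve concavity for $\sqrt d$ levels, because the information received about different levels fluctuates independently.

Instead, we spread every level across about $\sqrt d$ blocks and protect each block with a random code. At any noise level, all but a few blocks are either readable or erased. Consecutive levels see almost the same readable blocks, so their fluctuations cancel.

## 5 Conclusion

We have shown that $\sqrt d$ is the optimal number of iterations, up to logarithms, over all denoising schemes with polynomial overhead, and that one iteration suffices without this restriction. We do not know whether $N^2\log M\approx d$ is attainable between these two extremes. It would also be useful to treat minibatch couplings, in which the corruption sees several data points, and to replace the oracle model by a cryptographic assumption.

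## References

- Akshima, D. Cash, A. Drucker, H. Wee. Time-space tradeoffs and short collisions in Merkle–Damgård hash functions. *CRYPTO*, 2020.
- D. Aldous. Greedy search on the binary tree with random edge-weights. *Combin. Probab. Comput.*, 1992.
- N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. *STOC*, 2024.
- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- N. Boffi, M. Albergo, E. Vanden-Eijnden. How to build a consistency model: learning flow maps via self-distillation. 2025.
- F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
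- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- R. Fano. A heuristic discussion of probabilistic decoding. *IEEE Trans. Inf. Theory*, 1963.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- P. Holderrieth et al. Generator matching: generative modeling with arbitrary Markov processes. *ICLR*, 2025.
- I. Jacobs, E. Berlekamp. A lower bound to the distribution of computation for sequential decoding. *IEEE Trans. Inf. Theory*, 1967.
- H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.
- R. L. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 1995.
- A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. 2025.
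- R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.*, 2009.
- T. Salimans, J. Ho. Progressive distillation for fast sampling of diffusion models. *ICLR*, 2022.
- Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. *ICML*, 2023.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.
- S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
- Y. Xu, Z. Liu, M. Tegmark, T. Jaakkola. Poisson flow generative models. *NeurIPS*, 2022.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- M. Zhang, S. Huan, J. Huang, N. Boffi, S. Chen, S. Chewi. Sublinear iterations can suffice even for DDPMs. arXiv:2511.04844, 2025.

## A Deferred proofs

### A.1 The hard instance

Set
$$\zeta=2^{-\Lambda},\quad b=\lceil\log M\rceil+8\Lambda,\quad n=\Big\lfloor\sqrt{\tfrac d{64b}}\Big\rfloor,\quad m=64bn,\quad K=\Big\lfloor\tfrac n{16\Lambda}\Big\rfloor.$$
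By the choice of $C$, the number $\zeta$ is smaller than any fixed power of $\eta\,\varepsilon_{\rm score}/(2dQ)$ needed below. We may assume $K\ge100$, since otherwise Theorems 2 and 3 follow from $N\ge1$. Then $d/2\le nm\le d$.

**The tree.** Let $\Sigma=(\{0,1\}^b)^n$. Nodes of depth $k\le K$ are strings in $\Sigma^k$, and those of depth $K$ are leaves.

Each non-leaf $v$ of depth $k-1$ independently receives a set $S_v\subset\Sigma$. A fair coin selects its size from
$$\{2^{3b\Lambda k},\ 2^{3b\Lambda k+b}\},$$
and $S_v$ is a uniform subset of that size. All these sizes are at most $2^{nb/4}$.

Write $\mathcal T=(S_v)_v$. To *open* $v$ is to read $S_v$. A *branch* is the subtree rooted at a node of depth one.

**The codebooks.** For $j\in[n]$, independently draw a uniformly random function
$$c_j:\{0,1\}^{3bj}\times(\{0,1\}^b)^K\to\{\pm1\}^m.$$
Call the codebooks *separated* if, for each $j$, distinct inputs give codewords at Hamming distance at least $m/4$. Each input has at most $4bn$ bits. By Hoeffding's inequality, separation fails with probability at most $n2^{8bn}e^{-m/8}\le0.01$.

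**The data.** Draw a path $\omega\in\Sigma^K$, with prefixes $v_0=\emptyset,v_1,\dots,v_K$, by choosing $\omega_k$ uniformly from $S_{v_{k-1}}$. Block $j$ of $X$ is
$$c_j(\kappa_j,\omega_{1,j},\dots,\omega_{K,j}),$$
where the keys $\kappa_j\in\{0,1\}^{3bj}$ are independent and uniform. The remaining $d-nm$ coordinates equal $1$. Let $\pi$ be the law of $X$ given the tree and the codebooks.

### A.2 Preliminary lemmas

Fix the codebooks and a corruption. Let $\mathbb P$ be the joint law of $(\mathcal T,\omega,X,Y,\Phi)$. After averaging over $\mathcal T$, the path $\omega$ is uniform on $\Sigma^K$. Define
$$\nu_y(v)=\mathbb P(\omega\text{ extends }v\mid Y=y),\qquad \mu_y(v)=\mathbb E[\Phi\mid Y=y,\ \omega\text{ extends }v],$$
fixing versions for all $y$. Neither depends on the realized tree.

The *weight* of a node, for input $y$, is given by $w(\emptyset)=1$ and
$$w(va)=w(v)\,\nu_y(a\mid v)\,\frac{|\Sigma|\,\mathbf 1\{a\in S_v\}}{|S_v|}.\tag{A.1}$$
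Here $\nu_y(a\mid v)$ is the conditional law of the next symbol. The last factor has mean one, even conditionally on $|S_v|$.

Let $\mathbb Q$ be the product of the marginals of $Y$ and $\mathcal T$. By Bayes' rule, $(Y,\mathcal T,\omega)$ has density $w(\omega)$ with respect to $\mathbb Q\otimes\text{counting}$. In particular, the loss minimizer is
$$f(y,\mathcal T)=\frac1L\sum_{v\text{ leaf}}w(v)\mu_y(v),\qquad L=\sum_{v\text{ leaf}}w(v).\tag{A.2}$$

**Beam search with parameters $(\tau,\delta)$.** The *frontier* is the set of unopened nodes whose parent has been opened. Open the root, and then do the following for $k=1,2,\dots$

1. Let $W_k$ be the total weight of the frontier.
2. Let $B_k$ be the set of frontier nodes of depth $k$ with $w(v)>\tau W_k$.
3. Stop if $k=K$ or $w(B_k)\le\delta\max_{1\le i\le k}W_i$. Otherwise, open all nodes of $B_k$.

With $F$ the final frontier, output
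$$\hat f(y)=\frac{\sum_{v\in F}w(v)\mu_y(v)}{w(F)},$$
or $0$ if $w(F)=0$. Keep $W_k$ constant after stopping.

We have $|B_k|\le1/\tau$. For fixed $y$ and a random tree, (A.1) shows that $(W_k)$ is a nonnegative martingale. Since $\mathbb E\nu_Y(a)=1/|\Sigma|$, we also have $\mathbb E_{\mathbb Q}[W_k\mid S_\emptyset]=1$.

Let $V$ be the node of $F$ on the true path $\omega$. Let $\mathcal T^\circ$ be the tree obtained by redrawing, from the prior, the sets of $V$ and all its descendants.

**Lemma 5 (Decoupling).** *The following hold, both unconditionally and given $S_\emptyset$.*

*(a) The triple $(Y,\mathcal T^\circ,V)$ has density $w(v)\mathbf 1\{v\in F\}$ with respect to $\mathbb Q\otimes\text{counting}$.*

*(b) For every $\mathbb B$-valued function $g(y,\mathcal T)$,*
$$\mathbb E\|\Phi-\hat f(Y)\|^2\le\mathbb E\|\Phi-g(Y,\mathcal T)\|^2+4\,\mathbb E\|g(Y,\mathcal T)-g(Y,\mathcal T^\circ)\|.$$

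**Proof.** Fix a node $v$. The weight $w(v)$, the event $\{v\in F\}$, and the run of the search on that event do not depend on the subtree of $v$. Averaging over this subtree turns the sum of $w(v')$ over its leaves $v'$ into $w(v)$. It turns the sum of $w(v')\mu_y(v')$ into $w(v)\mu_y(v)$.

The first identity gives (a). The second gives, for every bounded $\psi$,
$$\mathbb E[\Phi\,\psi(Y,\mathcal T^\circ)]=\mathbb E_{\mathbb Q}\Big[\psi(Y,\mathcal T)\sum_{v\in F}w(v)\mu_Y(v)\Big].$$
Hence $\hat f(Y)=\mathbb E[\Phi\mid Y,\mathcal T^\circ]$, so its loss is at most that of $g(Y,\mathcal T^\circ)$. The squared loss is $4$-Lipschitz on $\mathbb B$, which proves (b). The root is never redrawn, so the same argument applies given $S_\emptyset$. ∎

### A.3 A teacher that opens few nodes

In this subsection the corruption is $(Y,\Phi)=(tX+Z,\,X/\sqrt d)$ for a fixed $t>0$. Probabilities now include the codebooks.

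**Lemma 6 (Concavity).** *With probability $1-O(d\zeta)$, the sequence $k\mapsto\log w(v_k)$ is concave on $\{0,\dots,K\}$.*

**Proof.** Put $\imath_k=\log\big(|\Sigma|\,\nu_Y(\omega_k\mid v_{k-1})\big)$. By (A.1), the $k$-th increment of the sequence is $\imath_k-\log|S_{v_{k-1}}|$. Moreover,
$$\log|S_{v_k}|-\log|S_{v_{k-1}}|\ge3b\Lambda-b\ge2b\Lambda.$$
Since $Kn\le d$, it suffices to show for each $1\le k<K$ that $\imath_{k+1}-\imath_k\le2b\Lambda$ with probability $1-O(n\zeta)$.

After averaging over the tree, the blocks are independent and $\nu_Y$ is a product over blocks. For $c\in\{\pm1\}^m$, let $\rho_j(c)$ be the likelihood of the block $Y_j$ under codeword $c$, divided by its likelihood under a uniform codeword. Let $\rho_j^*$ be its value at the transmitted codeword. The $\rho_j^*$ are i.i.d. Given the message, the transmitted codeword and $Y_j$, the other codewords of $c_j$ have i.i.d. ratios of mean one.

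The number of inputs of $c_j$ consistent with $v_i$ is $2^{r_{i,j}}$, where $r_{i,j}=3bj+(K-i)b$. Call block $j$

- *readable* if $\log\rho_j^*\ge r_{k-1,j}+\Lambda$;
- *erased* if $\log\rho_j^*<r_{k+1,j}-\Lambda$;
- *borderline* otherwise.

Let $n_{\rm r}$ and $n_{\rm b}$ count the readable and borderline blocks.

*Few blocks are borderline.* The borderline intervals have length $2b+2\Lambda\le3b$ and are spaced $3b$ apart, so they are disjoint. As the $\rho_j^*$ are i.i.d., the borderline events are independent and their probabilities sum to at most one. Thus $\mathbb P(n_{\rm b}\ge\Lambda)\le1/\Lambda!\le\zeta$.

*Lower bound on $\imath_k$.* Form a list $\mathcal S\subset\Sigma$ from $Y$, $v_{k-1}$ and the codebooks. If exactly one input of $c_j$ consistent with $v_{k-1}$ has ratio at least $2^{r_{k-1,j}+\Lambda}$, fix the $j$-th component to that input's level-$k$ symbol. Otherwise leave the component free.

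By Markov's inequality and a union bound, no untransmitted input passes this test, except with probability $n\zeta$. In that case $\omega_k\in\mathcal S$ and $|\mathcal S|=2^{b(n-n_{\rm r})}$. The elements of $\mathcal S$ with posterior probability below $\zeta/|\mathcal S|$ have total posterior mass at most $\zeta$. Therefore, with probability at least $1-(n+1)\zeta$,
$$\imath_k\ge bn_{\rm r}-\Lambda.$$

*Upper bound on $\imath_{k+1}$.* Let $A_{i,j}$ be the sum of the ratios of the untransmitted inputs consistent with $v_i$. Then
$$2^{\imath_{k+1}}=\prod_jq_j,\qquad q_j=2^b\,\frac{\rho_j^*+A_{k+1,j}}{\rho_j^*+A_{k,j}}\le2^b.$$
For an erased block,
$$q_j\le2^b\frac{A_{k+1,j}}{A_{k,j}}+\zeta\,\frac{2^{r_{k,j}}}{\rho_j^*+A_{k,j}}.$$
By exchangeability, the first term has mean at most one given $\rho_j^*$. The last fraction is the reciprocal of the likelihood ratio of $Y_j$ given $v_k$ and $c_j$, so it has mean one.

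Hence the variable equal to $q_j$ when block $j$ is erased, and to $1$ otherwise, has mean at most $1+\zeta$. By independence, the product of $q_j$ over erased blocks has mean at most $(1+\zeta)^n\le2$. Thus, with probability at least $1-2\zeta$,
$$\imath_{k+1}\le b(n_{\rm r}+n_{\rm b})+\Lambda.$$
Combining the three bounds gives $\imath_{k+1}-\imath_k\le b\Lambda+2\Lambda\le2b\Lambda$. ∎

**Lemma 7 (Cheap teacher).** *There is a procedure that, given the codebooks and $(\sigma,y)$, opens at most $\zeta^{-4}$ nodes and returns $\hat D_\sigma(y)$. With probability at least $0.99$ over the tree and codebooks, $(\hat D_\sigma)_{\sigma>0}$ is a teacher for $\pi$.*

**Proof.** First fix $t$, and run the beam search with $(\tau,\delta)=(\zeta^3,0)$. It opens at most $K\zeta^{-3}\le\zeta^{-4}$ nodes. Let $L_v$ be the total leaf weight below $v$, and let $L_V^\circ$ be this quantity for $V$ in $\mathcal T^\circ$.

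Condition on the codebooks, $Y$, $\omega$, and the sizes $|S_{v_i}|$. Sets off the path have their prior law. On the path, each $a\ne\omega_{i+1}$ belongs to $S_{v_i}$ with probability at most $|S_{v_i}|/|\Sigma|$. So, at any given depth, the nodes whose last ancestor on the path is $v_i$ have expected total weight at most $w(v_i)$.

We bound $W_k$ by the total weight of all nodes of depth at most $k$. Markov's inequality then shows that, except with probability $O(K^3\zeta)$, for all $k$,
$$W_k\le\zeta^{-1}\max_{i\le k}w(v_i),\qquad L_{v_k}\le\zeta^{-1}\max_{i\ge k}w(v_i),\qquad L_V^\circ\le\zeta^{-1}w(V).$$
Also,
$$\mathbb P(L<\zeta W_k)=\mathbb E_{\mathbb Q}[L\,\mathbf 1\{L<\zeta W_k\}]\le\zeta.$$

Work on the event that the three bounds hold, that $L\ge\zeta W_k$ for all $k$, and that the conclusion of Lemma 6 holds. If $V$ is a leaf, then $\mathcal T^\circ=\mathcal T$. Otherwise, $V=v_k$ was left out of the beam, so
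$$w(v_k)\le\zeta^3W_k\le\zeta^2\max_{i\le k}w(v_i).$$
By concavity, $w(v_i)\le w(v_k)$ for all $i\ge k$. It follows that
$$L_V+L_V^\circ\le2\zeta^2W_k\le2\zeta L.$$
Only leaves below $V$ change their weights. Hence (A.2) gives
$$\|f(Y,\mathcal T)-f(Y,\mathcal T^\circ)\|\le2(L_V+L_V^\circ)/L\le4\zeta.$$
Lemma 5(b) with $g=f$ now yields
$$\mathbb E\,\mathcal E_\pi(\hat f)=O(d^2\zeta).\tag{A.3}$$

It remains to handle all $\sigma$ at once. Put $\sigma_0=\varepsilon_{\rm score}/(8\sqrt d)$ and $\varepsilon'=\varepsilon_{\rm score}\sigma_0^2$.

For $\sigma\le\sigma_0$, return $\mathrm{sign}(y)$. By the Gaussian sixth moment, its mean squared error is at most $60d\sigma^6\le\varepsilon_{\rm score}^2\sigma^4$.

For $\sigma>\sigma_0$, round $1/\sigma$ up to a grid point $t$, using mesh $\varepsilon'^2/(16d^{3/2})$. Return $\sqrt d\,\hat f(y/\sigma)$ for that $t$. The laws of $(X,tX+Z)$ and $(X,X/\sigma+Z)$ differ by at most $|t-1/\sigma|\sqrt d$ in total variation. The losses lie in $[0,4d]$, so rounding changes the excess loss by at most $\varepsilon'^2/2$.

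The grid has $\mathrm{poly}(d/\varepsilon_{\rm score})$ points. By (A.3), Markov's inequality and a union bound, with probability at least $0.99$ we have $d\,\mathcal E_\pi(\hat f)\le\varepsilon'^2/2$ at all of them. ∎

### A.4 Beam search matches every network of small overhead

Return to fixed codebooks and an arbitrary corruption. From now on, $\hat f$ is the beam search with
$$\tau=\zeta/M',\qquad\delta=\zeta,\qquad\text{where }M'=M\zeta^{-4}.$$
Note that $|S_\emptyset|\ge2^{3b}\ge M^3\zeta^{-24}$.

**Lemma 8 (Domination).** *Let $g$ be a $\mathbb B$-valued algorithm that opens at most $M'$ nodes. Over the choice of tree,*
$$\mathbb P\big(\mathcal L_\pi(\hat f)>\mathcal L_\pi(g)+\eta^2/2\big)\le0.01\cdot2^{-M}.$$

**Proof.** Condition on $S_\emptyset$ throughout.

*Comparison in expectation.* Fix the coins of $g$. Its runs on $\mathcal T$ and $\mathcal T^\circ$ agree unless the run on $\mathcal T^\circ$ opens a node in the subtree of $V$. This can happen only if $V$ is not a leaf.

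Write $W^*=\max_kW_k$. A non-leaf node of $F$ either has weight at most $\tau W^*$, or belongs to a final beam of total weight at most $\delta W^*$. The run enters the subtrees of at most $M'$ nodes of $F$. By Lemma 5(a), the two runs therefore differ with probability at most
$$(M'\tau+\delta)\,\mathbb E_{\mathbb Q}W^*\le2K\zeta.$$
Lemma 5(b) gives
$$\mathbb E[\mathcal L_\pi(\hat f)-\mathcal L_\pi(g)]\le16K\zeta.\tag{A.4}$$

*Amplification.* Draw $T=M/\zeta$ independent examples from the same tree. Let $\Delta_i\in[-4,4]$ be the loss of $\hat f$ minus the loss of $g$ on example $i$. After each example, reveal in full every branch touched by its path, by $\hat f$, or by $g$. This reveals at most $3/\tau$ branches per example. Given the history, the other branches are independent with their prior law.

Let $\mathcal U$ be the set of branches revealed before example $i$. Hard-wire their contents into $g$, and then redraw them in the tree. Inequality (A.4) applies to this modified experiment.

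The two experiments can be coupled to give the same $\Delta_i$ unless the path or $B_1$ meets $\mathcal U$. The path does so with probability at most $|\mathcal U|/|S_\emptyset|$. In the modified experiment, $w(v)/W_1$ is the posterior probability of the branch $v$ given $Y$ and $S_\emptyset$. By Markov's inequality, $B_1$ meets $\mathcal U$ with probability at most $|\mathcal U|/(\tau|S_\emptyset|)$. Since $|\mathcal U|\le3T/\tau$,
$$\mathbb E[\Delta_i\mid\text{history}]\le16K\zeta+\frac{48T}{\tau^2|S_\emptyset|}\le17K\zeta\le\eta^2/8.$$

By Azuma's inequality, the average of the $\Delta_i$ exceeds $\eta^2/4$ with probability at most $e^{-cT\eta^4}$, for an absolute $c>0$. On any tree with $\mathcal L_\pi(\hat f)-\mathcal L_\pi(g)>\eta^2/2$, Hoeffding's inequality shows that it does so with probability at least $1/2$. Such trees therefore have probability at most $2e^{-cM\eta^4/\zeta}\le0.01\cdot2^{-M}$. ∎

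### A.5 Beam search is short-sighted

Condition on $S_\emptyset$ and on the contents of a set $\mathcal U$ of branches. Set $J=b$. When $\mathcal U=\emptyset$, we may instead take $J=2\Lambda$.

**Lemma 9 (Progress of one query).** *Fix an input $y$, a depth $k\ge1$ with $k+J<K$, and all sets at depths below $k$. The probability that the search opens a node of depth $k+J$ outside $\mathcal U$ is at most $2\zeta$.*

**Proof.** The quantities $W_k$ and $B_k$ are fixed. We may assume that the search continues past stage $k$, so $W_k>0$.

The frontier weight outside $\mathcal U$ is a nonnegative martingale that starts at no more than $W_k$. By the maximal inequality, it stays at most $W_k/\delta$ except with probability $\delta$.

If the search continues past stage $i\ge k$, then $W_i\ge w(B_i)>\delta W_k$. Hence every node of $B_i$ has weight above $\tau\delta W_k$. Outside the exceptional event, all nodes opened from stage $k$ onward and lying outside $\mathcal U$ thus have weights in
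$$I=[\tau\delta W_k,\ W_k/\delta].$$
The ratio of the endpoints of $I$ is $M\zeta^{-7}<2^b$.

Let $\Gamma_i$ be the total weight of the depth-$i$ descendants of $B_k$, outside $\mathcal U$, whose prefixes at depths $k+1,\dots,i$ all have weights in $I$. Then $\Gamma_k\le W_k$.

Consider a child $va$ of a node counted by $\Gamma_i$. By (A.1), its possible nonzero weights under the two sizes of $S_v$ differ by a factor of $2^b$. At most one of them lies in $I$. Each size contributes $\frac12w(v)\nu_y(a\mid v)$ to the expected weight of $va$. Summing over $v$ and $a$ gives $\mathbb E\Gamma_{i+1}\le\frac12\mathbb E\Gamma_i$, and so
$$\mathbb E\Gamma_{k+J}\le2^{-J}W_k.$$

Outside the exceptional event, opening a node of depth $k+J$ outside $\mathcal U$ requires $\Gamma_{k+J}>\tau\delta W_k$. For $J=b$, this has probability at most $2^{-b}/(\tau\delta)\le\zeta$.

If $\mathcal U=\emptyset$, it requires $\Gamma_{k+J}\ge w(B_{k+J})>\delta W_k$. For $J=2\Lambda$, this has probability at most $\zeta$. ∎

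**Lemma 10 (Few rounds fail).** *Suppose the codebooks are separated and $1+NJ\le K/2$. With probability at least $0.9$, a sampler using $\hat f$ outputs a point at distance more than $\sqrt d/6$ from every support point whose path avoids $\mathcal U$.*

**Proof.** Put $k_r=1+rJ$. Modify the answers in round $r$ to return $0$ whenever the search would open a node of depth $k_r$ outside $\mathcal U$.

Given the sampler's coins, the queries in round $r$ of the modified run depend only on $\mathcal U$ and on the sets at depths below $k_{r-1}$. By Lemma 9, the modified and true runs differ with probability at most $2Q\zeta$. The modified output $\hat X$ is independent of the sets outside $\mathcal U$ at depths $k_N$ and above.

Decode each block of $\hat X$ to its nearest codeword, and let $\hat\omega\in\Sigma^K$ be the resulting string. Codewords are at Euclidean distance at least $\sqrt m$. So a block is decoded correctly whenever its squared error is below $m/4$. Since $d/36\le nm/18$, a support point within $\sqrt d/6$ of $\hat X$ has a path that agrees with $\hat\omega$ on at least $3n/4$ blocks, at every level.

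Fix one of the at most $2^n$ such sets of blocks. At most $2^{k_Nnb/4}$ nodes of depth $k_N$ lie on support paths. At each later step outside $\mathcal U$, the expected number of children agreeing with $\hat\omega$ on the chosen blocks is at most
$$2^{nb/4}\cdot2^{-3nb/4}=2^{-nb/2}.$$
As $k_N\le K/2$, the expected total number of agreeing support paths outside $\mathcal U$ is at most $2^{n-Knb/8}$. Finally, $2Q\zeta+2^{n-Knb/8}\le0.1$. ∎

### A.6 Proofs of the lower bounds

**Proof of Theorem 2.** Answer the teacher calls of $\mathsf G(\alpha,\cdot)$ with the procedure of Lemma 7. For each $\alpha$, this gives an algorithm $g_\alpha$ that opens at most $M'$ nodes.

With probability at least $0.99$ the procedure is a teacher. In that case, Assumption 2 gives an $\alpha$ with $\mathcal E_\pi(g_\alpha)\le\eta^2/2$. By Lemma 8 and a union bound over $\alpha$, we have $\mathcal E_\pi(\hat f)\le\eta^2$ with probability at least $0.98$.

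By Assumption 1, the sampler using $\hat f$ therefore comes within $\sqrt d/6$ of the support with probability at least $0.49$, averaged over the instance. If $1+2\Lambda N\le K/2$, then Lemma 10 with $\mathcal U=\emptyset$ bounds this probability by $0.1+0.01$, a contradiction. Hence
$$N\gtrsim K/\Lambda\gtrsim\sqrt{d/b}\,/\Lambda^2.\qquad∎$$

**Proof of Theorem 3.** Let $\hat f_\alpha$ be the beam search for $\mathsf C_\alpha$, and let $\hat\pi_\alpha$ be the output law of $\mathsf A_\alpha$ using $\hat f_\alpha$. Apply Lemma 7, and apply Lemma 8 to each pair $(\mathsf C_\alpha,g_\alpha)$. With probability at least $0.98$, some $\alpha$ then has $\mathsf{TV}(\hat\pi_\alpha,\pi)\le1/2$.

Suppose $1+bN\le K/2$. Fix separated codebooks, the root, and $\alpha$. Run the sampler $T=M/\zeta$ times independently. After each run, reveal every branch that it touched, and the branch encoded by its output if there is one. In total this reveals at most $2QT/\tau\le0.1\,|S_\emptyset|$ branches.

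Call a run *fresh* if it outputs a support point whose branch was unrevealed when the run began. By Lemma 10, each run is fresh with probability at most $0.1$ given the history. By Azuma's inequality, at least $T/4$ runs are fresh with probability at most $e^{-cT}$.

On a tree with $\mathsf{TV}(\hat\pi_\alpha,\pi)\le1/2$, however, each run is fresh with conditional probability at least $0.9-0.5=0.4$. At least $T/4$ runs are then fresh with probability at least $1/2$. Such trees therefore have probability at most $2e^{-cT}\le0.01\cdot2^{-M}$.

Taking a union bound over $\alpha$ and adding the probability that separation fails gives $0.02$. This contradicts the first paragraph. Hence $N\gtrsim K/b\gtrsim\sqrt d/(\Lambda b^{3/2})$. ∎

### A.7 Proof of Theorem 4

For a hash $h$, put
$$a_x=\pi(x)/u_x,\qquad v=\sum_xs_xa_xe(x).$$
Let $v^{(r)}$ be this vector for $h_r$. All probabilities below are over uniform hashes, as drawn by the sampler.

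**The network reveals the vectors $v^{(r)}$.** A redrawn hash has density $1/(Hu_x)$ with respect to the uniform law. Let $p$ be the density of the training input $Y$. Then $p\ge1/2$ and $\mathbb Ep=1$, and the loss minimizer is
$$f_0=\frac1{2p},\qquad f_r=\frac{v^{(r)}}{2\sqrt2RH\,p}.$$
Thus $v^{(r)}=\sqrt2RH\,f_r/f_0$.

Since $p\ge1/2$, we have $\mathbb E\|g-f\|^2\le2\eta^2$. Except with probability $O(\theta)$, both $f_0\ge\theta/2$ and $\|g-f\|\le\eta/\theta$. Take $\eta=\theta/(17RH)$. On this event $g_0\ge\theta/4$, and
$$\|\hat v^{(r)}-v^{(r)}\|\le\sqrt2RH\cdot\frac{12\eta}{\theta^3}\le\theta\lambda\quad\text{for all }r.\tag{A.5}$$

**Analysis of one slot.** For $t>0$,
$$\mathbb P(a_x\ge t)\le\pi(x)/t,\qquad\mathbb E[a_x^2\,\mathbf 1\{a_x<t\}]\le2t\,\pi(x).$$
For $t\ge1$, also $\mathbb P(a_x\ge t)\ge\pi(x)/t-2^{-\ell}$.

Let $v^{-x}$ be the sum defining $v$ with the term $x$ removed. Given $h(x)$, its terms are symmetric and pairwise independent. Truncating at $t$ and using Chebyshev's inequality with $\|e(x)\|^2=2$ gives
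$$\mathbb P(\|v^{-x}\|\ge t\mid h(x))\le5/t.$$

Let $E_x$ be the event that $a_x\ge(1+2\theta)\lambda$ and $\|v^{-x}\|<\theta\lambda$. Then
$$\mathbb P(E_x)\ge(1-O(\theta))\,\pi(x)/\lambda-2^{-\ell}.$$
On $E_x$, any $\hat v$ within $\theta\lambda$ of $v$ satisfies $|\hat v_0|\ge\lambda$ and $\|\hat v/(s_xa_x)-e(x)\|\le2\theta$. At most a $4\theta^2$ fraction of the signs passed to $\mathrm{Dec}$ are then wrong, so the slot decodes to $x$. In particular, the events $E_x$ are disjoint.

Call the slot *large* if $|v_0|\ge(1-\theta)\lambda$. Each $E_x$ implies this. In a large slot, one of the following holds:

- some $a_x\ge(1-2\theta)\lambda$;
- some $x$ has both $a_x\ge\theta\lambda$ and $\|v^{-x}\|\ge\theta\lambda$;
- $\big|\sum_xs_xa_x\mathbf 1\{a_x<\theta\lambda\}\big|\ge\lambda/2$.

Since $\lambda=\theta^{-3}$,
$$\mathbb P(\text{large})\le\frac1{(1-2\theta)\lambda}+\frac5{(\theta\lambda)^2}+\frac{8\theta}\lambda=\frac{1+O(\theta)}\lambda.$$
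Summing the bounds on $\mathbb P(E_x)$ and using $2^{d-\ell}\lambda\le\theta$ gives $\mathbb P(\text{large})\ge1/(2\lambda)$.

**Combining the slots.** The slots are independent, so one of them is large with probability at least $1-\theta$. The first large slot exists and satisfies $E_x$ with probability at least
$$(1-O(\theta))\,\pi(x)-\lambda2^{-\ell}.$$
The total shortfall from $\pi$, summed over $x$, is $O(\theta)$.

Under (A.5), the sampler never selects a slot that is not large. So it outputs $x$ whenever the first large slot satisfies $E_x$. Its output law is therefore within $O(\theta)$ of $\pi$ in total variation. The input has $3R(\ell+1)$ bits, and the output has $1+R(d'+1)$ coordinates. ∎

## B Examples satisfying Assumption 2

In the first two examples, $\varepsilon_{\rm score}$ is a sufficiently small polynomial in $\eta/d$.

- **Gaussian diffusion.** Take $Y=(\sigma,X+\sigma Z)$ and $\Phi=X/\sqrt d$, with any distribution of $\sigma$. The teacher is itself an accurate network, so $M=1$. Rescalings and noise or velocity prediction are reparametrizations of this scheme. The sampler of Wang and Zhang (2026), whose guarantee is stated for a weighted loss on a prescribed grid, uses $\widetilde O(\sqrt d)$ evaluations.

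- **Gaussian noise with any bounded target.** This includes posterior second moments, and hence Hessians, as well as higher moments. The process $y_t=tX+B_t$, with $B$ a Brownian motion, has drift $\mathbb E[X\mid y_t]$ in its own filtration, and this drift is a martingale. Start from the given observation and run the Euler scheme with the teacher for time $T$, with step $h$. By Girsanov's theorem, the KL error of the path is at most $T\varepsilon_{\rm score}^2+hd$. For $T\asymp\log(2d/\eta)$, rounding the endpoint gives an approximate posterior sample of $X$. Averaging the targets of $O(\eta^{-2})$ such samples gives $M=\mathrm{poly}(d/\eta)$. By Theorem 2, no such target reduces the number of rounds below $\widetilde\Omega(\sqrt d)$ at polynomial accuracy.

- **Any scheme, with exponential overhead.** Let $\alpha$ describe a distribution $\pi'$ with $\mathsf{TV}(\pi,\pi')\le\eta^2/16$, and let $\mathsf G$ output the loss minimizer for $\pi'$. Losses lie in $[0,4]$, so the excess loss under $\pi$ is at most $\eta^2/2$. Thus $M=O(2^d(d+\log(1/\eta)))$ always suffices. For Algorithm 1 at fixed accuracy, Theorem 2 shows that this value of $\log M$ is optimal up to logarithmic factors.
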